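\documentclass[10pt, oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs,amsmath,amssymb,amsthm,braket}
\usepackage{algorithm,algorithmic,float}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\bbE}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\title{Quantum Simulated Annealing Cannot Be Interrupted:\\ A Sharp Coherence Threshold for Bayesian Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive quantum annealing algorithm of Harrow and Wei samples from a Bayesian posterior in $\tilde O(\sqrt{F/\delta})$ quantum walk steps, where $F$ is the free energy and $\delta$ is the spectral gap of the Markov chains. It keeps one qsample coherent from the first step to the last. How much of the speedup is left on a computer that has to be measured from time to time?

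We show that in the worst case none is left. There are instances that can be solved in $O(D^*)$ steps with coherence time $D^*+2$, where $D^*=\Theta(\sqrt{F/\delta})$, but that need $\tilde\Omega(\sqrt F/\delta)$ steps with coherence time $0.99D^*$. The lower bound allows fresh qsamples of the prior at every step, polynomially many parallel queries, and a protected quantum memory as large as a constant fraction of a qsample. Unlike search and amplitude estimation, annealing therefore gains no partial speedup from short circuits. The same lower bound holds for estimating the partition function.

We also give a classical algorithm that finds an adaptive schedule and samples from any posterior in $\tilde O(\sqrt F/\delta)$ Markov chain steps, improving on $\tilde O(F/\delta)$. Together these results determine the complexity of sampling by annealing, up to logarithmic factors, on both sides of the threshold.
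\end{abstract}

\section{Introduction}
The speedup of Grover search degrades gradually when coherence is limited. A computer that must be measured after every $D$ queries can search $N$ items with $\Theta(N/D+\sqrt N)$ queries~\cite{sunzheng}, so it still beats a classical computer by a factor of $D$ for $D\le\sqrt N$. Amplitude estimation has a similar tradeoff~\cite{lowdepth}. Quantum simulated annealing (QSA)~\cite{somma,wocjan,hw} is assembled from these two primitives, and one might expect it to inherit their behavior. We show that it does not.

We work in the Bayesian setting of Harrow and Wei~\cite{hw}. A prior $\Pi_0$ on a finite set $\Omega$ and a negative log-likelihood $L:\Omega\to[0,n]$ define
\begin{equation}
\Pi_\beta(\theta)=\frac{\Pi_0(\theta)e^{-\beta L(\theta)}}{Z(\beta)},\qquad \beta\in[0,1],\qquad F=\ln\frac1{Z(1)}.
\end{equation}
For each $\beta$ we are given a lazy reversible Markov chain $M_\beta$ with stationary distribution $\Pi_\beta$ and spectral gap at least $\delta$. We can also prepare the qsample $\ket{\Pi_0}=\sum_\theta\sqrt{\Pi_0(\theta)}\ket\theta$. The goal is to sample from the posterior $\Pi_1$. Throughout, $\tilde O$ and $\tilde\Omega$ hide powers of $\log(n/\delta)$.

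\v{S}tefankovi\v{c}, Vempala and Vigoda (SVV)~\cite{svv} showed that $\tilde O(\sqrt F)$ adaptively chosen temperatures suffice for annealing. Harrow and Wei find such temperatures by nondestructive amplitude estimation, and move from each to the next in $\tilde O(1/\sqrt\delta)$ steps of a quantum walk~\cite{szegedy}. Their total cost is $\tilde O(\sqrt{F/\delta})$.\footnote{Their formal theorem is phrased with the upper bound $\bbE_{\Pi_0}[L]$ in place of $F$, but its proof bounds the schedule length through $F$. On our hard instances the two quantities are within a factor of two.}

This algorithm is a long sequence of short moves, so it is natural to try to stop between them. One could anneal halfway, measure, and restart from the outcome. The outcome is a classical sample at the correct temperature, which is all that a classical annealer would need. One could also repeat the first half many times, measure in other bases, or keep part of the state in a small quantum memory. To our knowledge it has not been asked whether any such strategy preserves the speedup. Our answer is the following theorem, which is compared with earlier bounds in Table~\ref{tab:summary}.

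\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Model} & \textbf{This Paper} & \textbf{Previous Upper Bound}\\
\midrule
Quantum, unlimited coherence & $\Omega(\sqrt{F/\delta})$ & $\tilde O(\sqrt{F/\delta})$~\cite{hw}\\
Quantum, coherence time $\le c\sqrt{F/\delta}$ & $\tilde\Theta(\sqrt F/\delta)$ & $\tilde O(F/\delta)$, from the classical case\\
Classical & $\tilde\Theta(\sqrt F/\delta)$ & $\tilde O(F/\delta)$~\cite{svv}\\
\bottomrule
\end{tabular}
\caption{\label{tab:summary} Worst-case number of steps needed to sample from the posterior, for $F\ge C\log(1/\delta)$. Here $c$ and $C$ are absolute constants. Some such condition on $F$ is needed for the lower bounds, since rejection sampling costs $O(e^F)$ whatever the gap.}
\end{table}

\begin{theorem}[Main results, informally]\label{thm:main}~
\begin{enumerate}
\item \emph{A sharp threshold.} For all small $\delta$ and all $F\ge C\log(1/\delta)$, there are a number $D^*=\Theta(\sqrt{F/\delta})$ and a family of instances with free energy at most $F$ and gaps at least $\delta$ that behave as follows. With coherence time $D^*+2$, the posterior can be sampled in $O(\sqrt{F/\delta})$ steps. With coherence time $0.99D^*$, sampling from the posterior, minimizing $L$, and estimating $Z(1)$ each require $\tilde\Omega(\sqrt F/\delta)$ steps.
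\item \emph{Robustness.} The lower bound counts sequential steps, each of which may contain polynomially many parallel queries. It still holds if $\Omega(b)$ qubits are never measured, where $b$ is the number of qubits in a qsample.
\item \emph{A matching classical algorithm.} On every instance, a classical algorithm given one sample of the prior can sample from the posterior in $\tilde O(\sqrt{F+1}/\delta)$ Markov chain steps.
\end{enumerate}
\end{theorem}

The precise statements are Theorems~\ref{thm:threshold} and~\ref{thm:classical}. They show that the two quadratic improvements combined in~\cite{hw} have different sources. The one in $F$ is available classically. The one in $\delta$ requires a quantum state that survives for essentially the whole anneal.

After discussing related work and outlining the proofs, we construct the hard instances and prove the upper bounds for them in Section~\ref{sec:instances}. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:classical} gives the classical algorithm. Section~\ref{sec:discuss} derives Theorem~\ref{thm:main} and other consequences. The spectral gap of the hard instances is bounded in Appendix~\ref{app:gap}.

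\subsection{Related Work}
The following lines of work are closest to ours.
\begin{itemize}
\item \textbf{Quantum annealing algorithms}: Besides~\cite{somma,wocjan,hw}, these include adaptive eigenpath traversal~\cite{bks}, improved partition function estimators~\cite{ahntw,ch}, and annealing with transducers~\cite{cag}. All of them carry a coherent state along the schedule.

\item \textbf{Lower bounds for annealing}: Boixo and Somma~\cite{boixosomma} showed that black-box eigenpath traversal costs the path length divided by the gap. The first row of Table~\ref{tab:summary} is a Markov chain counterpart of their bound. Chen and Nannicini~\cite{chennannicini} bound the dependence on accuracy for partition functions. Neither work restricts coherence. Orfi and Sels~\cite{orfisels} rule out a worst-case speedup for one class of repeatedly measured algorithms, namely Metropolis chains with unital quantum proposals.

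\item \textbf{Depth separations}: Chia, Chung and Lai~\cite{ccl} and Coudron and Menda~\cite{cm} gave oracle problems that deep quantum circuits can solve but that shallow circuits with classical processing cannot. Hasegawa and Le Gall~\cite{hlg} made the separation in depth tight. These problems are exponentially hard classically, whereas annealing takes polynomial time and the whole advantage at stake is a factor of $1/\sqrt\delta$. We borrow from this literature the principle that a classical record can preserve only a few random labels. It is called the information bottleneck in~\cite{cm} and is related to presampling~\cite{unruh}. Singling out heavily queried inputs goes back to~\cite{bbbv,aa}. Random labels on a layered graph, and a quantum walk that crosses the layers ballistically, come from Childs et al.~\cite{childs}.

\item \textbf{Classical annealing}: SVV obtain their warm starts from a nonadaptive schedule of length $\tilde O(F)$, so building their short schedule costs $\tilde O(F/\delta)$ steps. This is also the cost listed for later classical methods in~\cite[Table 1]{ch}. The recent optimal estimator of Guo et al.~\cite{guo} treats Gibbs samples as given. We have not found the bound of Theorem~\ref{thm:classical} in the literature.
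\end{itemize}

\subsection{Technical Overview}

\subsubsection{Why an Interruption Is Costly}
The hard instance is a stack of very large rows, with consecutive rows joined by random matchings. The prior is concentrated at the bottom and the posterior at the top. The rows are grouped into about $\sqrt F$ bands of $W\approx1/\sqrt\delta$ rows each. A query reveals the band of a vertex, but it does not say which edges lead up. A random walk therefore needs about $W^2$ steps to cross a band. A state spread evenly over whole rows crosses it in $W$ steps.

With coherence time $D$, states descended from the prior reach only the lowest $D$ rows or so. We call this region the slab. After an interruption the algorithm may know a great deal about the slab, but we show that it can name only a few of its vertices. Above the slab it is then confined to neighborhoods of these few vertices, and there the graph looks like a forest.

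This does not finish the proof, because the trees contain paths that go straight up and the algorithm can query all paths in superposition. We must show that such paths receive little amplitude, even though every band boundary leaks information about directions. To do so we unroll the graph into trees starting from the middle of one band, and we declare all of the tree nodes to lie in that band. A run on the unrolled graph is independent of the true directions in the trees. A fixed path stays in the band for nearly $W^2$ steps with high probability, so the false declarations go unnoticed for that long. We apply this argument to each band above the slab.

\subsubsection{Finding the Schedule Classically}
To choose the next temperature $\beta'$, a classical algorithm must test whether $\Pi_{\beta'}$ overlaps the current distribution $\Pi_\beta$. When the answer is no, it has no warm start for $M_{\beta'}$. We give a test that is accurate regardless. The ratio $\Pi_\beta/\Pi_{\beta'}$ is monotone in $L$. Hence, if a start below some energy threshold is very cold, the states above that threshold are correspondingly unlikely under $\Pi_{\beta'}$. The two effects cancel in the usual $L^2$ bound.

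\section{Hard Instances and the Coherence Threshold}\label{sec:instances}

\subsection{Ladders}
Fix positive integers $\ell,w,N,b$ and put $W=2w$. The multigraph $\Gamma$ has rows at heights $h=0,\ldots,(\ell+1)W-1$, each containing $N$ vertices. Consecutive rows are joined by three independent uniformly random perfect matchings. Vertices in the bottom and top rows also get three loops, each counted once, so every vertex has six incident edges. We write $V$ for the vertex set. A vertex at height $h$ lies in \emph{band} $\lfloor h/W\rfloor$.

Each vertex $v$ receives an independent uniform label $\lambda(v)\in\{0,1\}^b$, and $\Omega$ is the set of labels. For a vertex $v$ in band $j$ we set
\begin{equation}\label{eq:ladder}
\Pi_0(v)\propto e^{-j^2},\qquad L(v)=2\ell(\ell-j),\qquad\text{so that}\qquad \Pi_\beta(v)\propto e^{-(j-\beta\ell)^2}.
\end{equation}
The chain $M_\beta$ is the lazy Metropolis chain. With probability $1/2$ it proposes a uniformly random incident edge $vv'$, which it accepts with probability $\min\{1,\Pi_\beta(v')/\Pi_\beta(v)\}$.

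We call this instance a \emph{ladder}. The symmetry $j\mapsto\ell-j$ gives $Z(1)=e^{-\ell^2}$, so $F=\ell^2$, and we may take $n=2F$. The minimizers of $L$ form band $\ell$, and
\begin{equation}\label{eq:mass}
\Pi_1(\text{band }\ell)=\Pi_0(\text{band }0)\ge\Big(\sum_{j\ge0}e^{-j^2}\Big)^{-1}>0.72.
\end{equation}
The \emph{raised} ladder differs only in having $L=1$ on band $\ell$. By (\ref{eq:mass}), raising multiplies $Z(1)$ by a factor between $1/e$ and $0.55$.

\begin{lemma}\label{lem:gap}
With probability $1-O(\ell W/N)$ over the matchings, every chain $M_\beta$ of the ladder and of the raised ladder has spectral gap at least $1/(700W^2)$.
\end{lemma}
The proof is in Appendix~\ref{app:gap}. The \emph{hard distribution} is that of a random ladder conditioned on this event and on the labels being distinct.

\subsection{Algorithms with Limited Coherence}
The \emph{data} $\mathcal O(y)$ of a label $y=\lambda(v)$ consist of $\Pi_0(v)$, $L(v)$, and the multiset of labels of the six neighbors of $v$. The data of any other string are blank. A \emph{local query} acts on a $b$-qubit address register and an $8b$-qubit answer register as
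\begin{equation}
\sum_y\ket y\!\bra y\otimes G(\mathcal O(y)),
\end{equation}
where $G$ is any map from data to unitaries that the algorithm chooses. This covers reading the neighbor list and the likelihood, and it implements a controlled step of the quantum walk for any $M_\beta$ with $O(1)$ queries. A \emph{prior query} applies, possibly with a control qubit, the reflection
\begin{equation}
U=I-(\ket\bot-\ket{\Pi_0})(\bra\bot-\bra{\Pi_0}).
\end{equation}
It exchanges $\ket{\Pi_0}$ with an extra basis state $\ket\bot$.

A \emph{step} of an algorithm of \emph{width} $p$ is an arbitrary unitary that does not depend on the instance, followed by $p$ local queries and $p$ prior queries on disjoint registers. The workspace is unlimited. Steps are grouped into \emph{rounds}. Each round ends with an \emph{interruption}, which measures in the computational basis every qubit except $m$ designated \emph{memory} qubits. The outcomes so far form the \emph{record}. The length of a round and all of its operations may depend on the record. The algorithm has \emph{coherence time} $D$ if no round has more than $D$ steps.

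Measurements within a round can be deferred to its end, so we need not allow them separately. Classical algorithms have $D=1$ and $m=0$.

\begin{theorem}[Coherence threshold]\label{thm:threshold}
There are absolute constants $c,C>0$ with the following property. Let $\ell,w,p\ge1$ and $m\ge0$ be integers, and put $W=2w$, $D^*=\ell W$ and $\Lambda=\ln(2p\ell W)$. Then $N$ and $b=O(m+\ell W+W^2+\log p)$ can be chosen so that the following statements hold.
\begin{enumerate}
\item[(a)] With width $1$, no memory, and coherence time $D^*+2$, one can sample exactly from the posterior of a ladder in $O(D^*)$ expected steps. With coherence time $2\le D\le D^*$, one can find a minimizer of $L$ in $O(D^*+W(D^*-D+W))$ expected steps.
\item[(b)] Suppose an algorithm with width $p$, memory $m$ and coherence time $D$ takes $T$ steps, where
\begin{equation}\label{eq:lower}
1\le T\le c\,\big(D^*-D-CW\sqrt\Lambda\big)\Big(1+\frac W\Lambda\Big).
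\end{equation}
Then on the hard distribution it outputs a minimizer of $L$ with probability at most $1/20$. In particular, on some ladder its output is more than $1/2$ from $\Pi_1$ in total variation distance.
\item[(c)] No algorithm as in (b) estimates $Z(1)$ to relative error $1/4$, with probability $2/3$, on all of these ladders and their raised versions.
\end{enumerate}
\end{theorem}

Up to logarithms, and outside a window of width $O(W\sqrt\Lambda)$, each step of coherence that is missing from $D^*$ costs $W$ additional steps.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
Represent a directed edge by $\ket{y,y',r}$, where $y$ and $y'$ are the labels of its ends and $r$ distinguishes parallel edges. Let $\ket{h,\uparrow}$ and $\ket{h,\downarrow}$ be the uniform superpositions over the $3N$ edges leaving row $h$ upward and downward. In the extreme rows the loops stand in for the missing direction.

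Swapping $y$ and $y'$ needs no query. It exchanges $\ket{h,\uparrow}$ with $\ket{h+1,\downarrow}$ and fixes $\ket{0,\downarrow}$. Reflecting about the uniform superposition of the six edges leaving $y$ is one local query, and it exchanges $\ket{h,\uparrow}$ with $\ket{h,\downarrow}$. The swap followed by the reflection therefore acts as
\begin{equation}\label{eq:ballistic}
\ket{h,\uparrow}\mapsto\ket{h+1,\uparrow},\qquad \ket{h+1,\downarrow}\mapsto\ket{h,\downarrow},\qquad \ket{0,\downarrow}\mapsto\ket{0,\uparrow}.
\end{equation}

To sample uniformly from band $j\ge1$, first prepare $\ket{\Pi_0}$. Use one local query to write down the initial band and to create the uniform superposition over outgoing edges. Then apply (\ref{eq:ballistic}) $jW$ times and measure. This round has $jW+2$ steps. Of the components that start in band $0$, the upward ones end spread uniformly over band $j$ and the downward ones end in band $j-1$. We check the final band with a classical query, and accept if the initial band was $0$ and the final band is $j$. By (\ref{eq:mass}) we accept with probability at least $0.36$, and an accepted vertex is uniform in band $j$. For $j=0$ we measure the prior until we see band $0$.

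To sample from $\Pi_1$, draw $j$ from the known posterior distribution of the band and repeat this procedure until it accepts. With coherence time $D\le D^*$, take $j=\lfloor(D-2)/W\rfloor$ instead. Then continue with a classical random walk that refuses moves to a lower band. Its height is a reflected simple random walk, so it gains each remaining band in $O(W^2)$ expected steps.
\end{proof}

\section{Lower Bound Details}\label{sec:lower}
We now prove parts (b) and (c). Set
\begin{gather*}
T_0=\ell W^2,\qquad \eps=10^{-8}T_0^{-4},\qquad s=\Big\lceil\sqrt{2\ln(600pT_0)}\Big\rceil,\qquad \Delta=\max\Big\{w,\Big\lfloor\frac{w^2}{13\ln(2p/\eps)}\Big\rfloor\Big\},\\
\eta=\frac{\eps}{46pT_0},\qquad H=\frac{p2^m}{\eta},\qquad Y=T_0H7^{\ell W},\qquad N=\Big\lceil\frac{C_0Y^2}{\eps}\Big\rceil,\\
K=N\big((\ell+1)W+5^{\Delta+1}\big),\qquad b=\Big\lceil2\log_2\frac{3K^2T_0H}{\eps}\Big\rceil.
\end{gather*}
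Here $C_0\ge12$ is an absolute constant, large enough that Lemma~\ref{lem:gap} fails with probability at most $1/200$. The value of $b$ is as claimed. We will see that the prior lives on the lowest $s$ bands and that crossing a band takes $\Delta$ steps. The numbers $H$, $Y$ and $K$ will bound, respectively, the heavily queried strings in one step, the vertices explored above the slab, and all labelled objects.

Put $j_0=s+\lceil D/W\rceil$. The \emph{source} $S$ is the union of the bands below $s$, and the \emph{slab} is the union of the bands below $j_0$. Every vertex within distance $D$ of the source lies in the slab. Since $s=O(\sqrt\Lambda)$ and $\Delta=\Omega(W+W^2/\Lambda)$, suitable constants in (\ref{eq:lower}) ensure that
\begin{equation}
T\le(\ell-1-j_0)\Delta.
\end{equation}
In particular $D\le\ell W$ and $T\le T_0$. We divide time into consecutive \emph{stages} of $\Delta$ steps, numbered $j_0,j_0+1,\ldots,\ell-2$. Stages are unrelated to the rounds of the algorithm.

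We compare three runs of the algorithm. The \emph{true} run uses the real oracles. The \emph{truncated} run replaces $\ket{\Pi_0}$ by its normalized restriction to the source. The \emph{capped} run does the same, and in addition its local queries in stage $i$ return blank data on all bands above $i$.

Until the end of the section we use the unconditioned distribution of ladders. If two labels coincide, ties are broken by a fixed order on the vertices and the prior state is renormalized.

\begin{lemma}\label{lem:cap}
The joint distribution of the ladder and the output differs by at most $1/50$ in total variation distance between the true run and the capped run. The same holds for raised ladders.
\end{lemma}

We will use the hybrid argument in the following form. Consider runs in which the data returned at each step are a function of some random variable $\omega$ and of the current record. Let $B$ be a set of strings that is also a function of $\omega$ and the record. We write $q_t(B)$ for the probability that some address would lie in $B$ if the address registers were measured just before the queries of step $t$.

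\begin{lemma}[Bennett, Bernstein, Brassard and Vazirani~\cite{bbbv}]\label{lem:bbbv}
Suppose two such runs use the same prior oracle, and their data at step $t$ agree outside a set $B_t$. Let $q_t$ and $q_t'$ refer to the first and second run. Then for every $B$,
\[
\Big|\sqrt{q_t(B)}-\sqrt{q_t'(B)}\Big|\le2\sum_{u<t}\sqrt{q_u(B_u)}.
\]
Moreover the two joint distributions of $\omega$ and the output are within total variation distance $2\sum_{t\le T}\sqrt{q_t(B_t)}$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:bbbv}]
Hold $\omega$ in superposition in a reference register, and replace each measurement by a coherent copy into a record register. Both runs are now unitary. Their operators at step $t$ agree on the subspace in which no address lies in $B_t$. The distance between the two state vectors therefore grows by at most $2\sqrt{q_t(B_t)}$ in that step. Both claims follow.
\end{proof}

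\subsection{Unrolling One Band}
Fix a stage $j$ and let $h_j=jW+w$, the middle height of band $j$. The \emph{unrolled graph} $\Gamma_j$ agrees with $\Gamma$ on all heights below $h_j$. Each of the $3N$ edges going up from height $h_j-1$ leads instead to the root of its own complete $5$-ary tree of depth $\Delta$. All tree nodes are declared to be in band $j$. To keep the two graphs apart, we speak of \emph{nodes} of $\Gamma_j$ and \emph{vertices} of $\Gamma$.

We map the trees into $\Gamma$ at random. Name the six edges at a vertex $(\pm,a)$, by their direction and by the index $a\in\{1,2,3\}$ of their matching. An edge named $(\pm,a)$ at one end is named $(\mp,a)$ at the other. At each tree node, assign to the five children a uniformly random ordering of the five names other than that of the edge to its parent. Let $\xi$ denote all of these choices. They are independent of $\Gamma$, and they give every tree node a nominal height, starting from $h_j$ at the roots.

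A tree node is \emph{stray} if it or one of its ancestors has nominal height outside the open interval $(jW,(j+1)W)$. A child of a stray node is a \emph{phantom}. Define a map $\kappa$ on the nodes as follows. Nodes below height $h_j$ and phantoms map to themselves. Every other node maps to the vertex of $\Gamma$ reached by following its sequence of edge names. We will use two properties of this map.
\begin{enumerate}
\item[(P1)] If $v$ is not stray, then $v$ and $\kappa(v)$ are in the same band. If in addition $v$ is not a leaf, the edges at $v$ correspond bijectively to the edges at $\kappa(v)$.
\item[(P2)] Only slab nodes map into the slab. This is because a tree node that is not a phantom has height at least $jW\ge j_0W$.
\end{enumerate}

Extend $\lambda$ by giving the tree nodes independent uniform values, so that it is defined on at most $K$ objects. The \emph{label} of a node $v$ is $\lambda(\kappa(v))$. The data of a node consist of the values of $\Pi_0$ and $L$ on its declared band, and the labels of its neighbors in $\Gamma_j$.

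We next define a run in which the local queries are answered by a simulator. The simulator keeps a set $R$ of all nodes met so far, and a subset $X$ of nodes available in the current round. To decide what is available, it uses a query weight that does not depend on the contents of the memory. Start the current round from a basis state of the $m$ memory qubits, and run it with the answers that the simulator has used in this round. Take the expected number of addresses equal to $y$ at step $t$. Let $\bar\mu_t(y)$ be the sum of this quantity over all $2^m$ basis states.

Every density matrix is dominated by the identity, so the actual expected number $\mu_t(y)$ of such addresses is at most $\bar\mu_t(y)$. We call $y$ \emph{heavy} if $\bar\mu_t(y)\ge\eta$ and \emph{light} otherwise. Since $\sum_y\bar\mu_t(y)=p2^m$, there are at most $H$ heavy strings.

\begin{algorithm}[H]
\caption{Simulator for stage $j$.}\label{alg:sim}
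\textbf{Input:} $\omega=(\Gamma,\xi,\lambda)$, and the record as it is produced.\\
\textbf{Output:} The data for each step up to the end of stage $j$. Prior queries are truncated.
\begin{algorithmic}[1]
\STATE Let $R$ be the slab.
\FOR{each step $t$, lying in stage $i\le j$}
\STATE If step $t$ begins a round, reset $X$ to the source $S$.
\STATE For each heavy string that labels a node of $R$ but no node of $X$, add the first such node to $X$. Call it a \emph{seed}.
\STATE If a string labels a node of $X$, and the first such node has band at most $i$, answer with the data of that node. Answer all other strings with blank data.
\STATE \emph{Expand} each node now in $X$ whose band is at most $i$, by adding its neighbors to $X$ and to $R$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

No tree node enters $R$ before stage $j$. During that stage the greatest depth in $R$ grows by at most one per step, so the leaves are never reached. Each step creates at most $H$ seeds, and every node of $R$ outside the slab is within distance $D$ of a seed. Hence
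\begin{equation}\label{eq:Y}
|R\setminus\text{slab}|\le T_0H7^D\le Y.
\end{equation}
This is the only place where the bound on the coherence time is used.

With $X$ taken just after line 4 of step $t$, define three sets of strings:
\begin{align*}
B_t^{\rm heavy}&=\{\text{heavy strings in $\lambda(V)$ that label no node of $X$}\},\\
B_t^{\rm light}&=\{\text{light strings in $\lambda(V)$ that label no node of $X$}\},\\
B_t^{\rm stray}&=\{\text{labels of stray nodes of $X$}\}.
\end{align*}
Let $B_t$ be their union if $\lambda$ is injective, and the set of all strings otherwise. By (P1), the simulated data equal the capped data outside $B_t$. In the next two subsections we bound the three parts, with $q_t$ referring to the simulated run.

\subsection{Few Labels Survive an Interruption}

\begin{lemma}\label{lem:labels}
We have $q_t(B_t^{\rm heavy})\le\eps$ and $q_t(B_t^{\rm light})\le2\eps$.
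\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:labels}]
Fix $\Gamma$ and $\xi$. Before the queries of step $t$, the simulated run has read $\lambda$ only on $\kappa(R)$. Given its history, the remaining values of $\lambda$ are independent and uniform. By line 4, a string in $B_t^{\rm heavy}$ labels no node of $R$, so it equals one of those remaining values. Therefore $B_t^{\rm heavy}$ is nonempty with probability at most $KH2^{-b}\le\eps$.

This argument does not apply to light strings, because the record may depend on labels outside $X$. We first treat a record that is fixed in advance, and then account for its dependence on $\lambda$.

\emph{A fixed record.} Fix a possible record $z$ at step $t$. It determines the first step $t_0$ of the current round and all operations in that round. Let $\Sigma$ be any set of pairs $(u,v)$, where $t_0\le u<t$ and $v$ is a node. \emph{Replay} the round with line 4 replaced by the instruction to add, at step $u$, the nodes $v$ with $(u,v)\in\Sigma$. Let $X_u$ be the set $X$ just before line 4 of step $u$ in this replay. The sets $X_u$ do not depend on $\lambda$. The replayed weight $\bar\mu_u$ depends on $\lambda$ only through its values on $\kappa(X_u)$.

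Call $\Sigma$ \emph{legal} if, for each $u$, the points $\kappa(v)$ with $(u,v)\in\Sigma$ are distinct, lie outside $\kappa(X_u)$, and have labels that are heavy at step $u$ of the replay. The seeds actually chosen by the simulator always form a legal set, and its replay is the actual round. Exposing the labels in order of time shows that a given $\Sigma$ is legal with probability at most $(H2^{-b})^{|\Sigma|}$. Thus
\begin{equation}\label{eq:legal}
\sum_\Sigma\Pr_\lambda[\Sigma\text{ is legal}]\le(1+H2^{-b})^{KT_0}\le2.
\end{equation}

Now condition on the values of $\lambda$ on $\kappa(X_t)$. These determine $\bar\mu_t$ and whether $\Sigma$ is legal. The quantity
\[
Q_\Sigma=\sum_{x\in V\setminus\kappa(X_t)}\bar\mu_t(\lambda(x))\,\mathbf 1[\lambda(x)\text{ is light}]
\]
is then a sum of independent variables in $[0,\eta]$, and its mean is at most $Kp2^{m-b}$. The Chernoff bound and the choice of $b$ give
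\[
\Pr[Q_\Sigma\ge\eps]\le\Big(\frac{eKp2^{m-b}}{\eps}\Big)^{\eps/\eta}\le2^{-23bpT_0}.
\]
Let $E_z$ be the event that $Q_\Sigma\ge\eps$ for some legal $\Sigma$. By (\ref{eq:legal}), $\Pr_\lambda[E_z]\le2\cdot2^{-23bpT_0}$.

\emph{The actual record.} The query registers of one step have total dimension $d\le2^{11bp}$. Let $\mathcal D$ be the channel that replaces them by the maximally mixed state. For every unitary channel $\mathcal U$ on these registers, the map $d^2\mathcal D-\mathcal U$ is completely positive. Indeed, the Choi matrix of $\mathcal D$ is $I/d$, and that of $\mathcal U$ has norm $d$. Let $\nu$ be the distribution of the record at step $t$ when the queries of every step are replaced by $\mathcal D$. Then $\nu$ does not depend on $\lambda$, and $\Pr[z\mid\lambda]\le2^{22bpT_0}\nu(z)$ for all $z$ and $\lambda$. It follows that
\[
\sum_z\bbE_\lambda\big[\Pr[z\mid\lambda]\,\mathbf 1_{E_z}\big]\le2^{22bpT_0}\cdot2\cdot2^{-23bpT_0}\le\eps.
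\]
When $E_z$ fails for the actual record $z$, the expected number of addresses in $B_t^{\rm light}$ is less than $\eps$. Hence $q_t(B_t^{\rm light})\le2\eps$.
\end{proof}

\subsection{Fast Paths Receive Little Amplitude}
The \emph{free} simulation is Algorithm~\ref{alg:sim} with one change: every node of $\Gamma_j$ has its own independent uniform label. It makes no reference to $\xi$. We couple it with the original simulation by drawing each label when its node enters $R$. The two then coincide for as long as $\kappa$ is injective on $R$.

\begin{lemma}\label{lem:forest}
In the free simulation, $\kappa$ stays injective on $R$ with probability at least $1-\eps$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:forest}]
Fix $\xi$ and the labels, and expose all edges of $\Gamma$ inside the slab. Whenever a node $v$ that is not stray is expanded, expose the remaining edges at $\kappa(v)$ one at a time, and add the corresponding neighbors of $v$ to $R$ as we go. The simulation depends on $\Gamma$ only through exposed edges.

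Every edge exposed in this way has an end in $\kappa(R)\setminus\text{slab}$, so by (\ref{eq:Y}) there are at most $6Y$ exposures. In each of them the far end is uniform over at least $N-6Y$ vertices. Call an exposure a collision if its far end already belongs to $\kappa(R)\setminus\text{slab}$. The probability of any collision is at most $6Y^2/(N-6Y)\le\eps$.

Suppose there is no collision. We show by induction that $\kappa$ is injective on $R$, and that every exposed edge is the image of an edge between two nodes of $R$. Expanding a stray node adds only phantoms, which map to themselves. So let $v$ be an expanded node that is not stray, and consider an edge $vv'$ with image $e$.
\begin{itemize}
\item Suppose $e$ was already exposed. Then it is the image of an edge within $R$, and by injectivity one end of that edge is $v$. By (P1) that edge is $vv'$, so $v'$ is already in $R$.
\item Suppose $e$ is new and its far end lies in the slab. Then $v'$ is that slab node by (P2), so again $v'\in R$.
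\item Otherwise $e$ is new and $\kappa(v')\notin\kappa(R)$, so adding $v'$ preserves injectivity. \qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:stray}
We have $q_t(B_t^{\rm stray})\le3\eps$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:stray}]
We first show that a fixed tree node of depth less than $\Delta$ is stray with probability at most $\eps/p$ over $\xi$. If $\Delta=w$ it cannot be stray, so assume $\Delta>w$.

Let $\sigma_1,\sigma_2,\ldots\in\{\pm1\}$ be the changes in nominal height along the path from the root to the node, and put $\sigma_0=1$. Three of the five available names continue in the previous direction. Hence $\bbE[\sigma_i\mid\sigma_0,\ldots,\sigma_{i-1}]=\sigma_{i-1}/5$, and
\[
J_r=\sum_{i=1}^r\Big(\sigma_i-\frac{\sigma_{i-1}}5\Big)=\frac45\sum_{i=1}^r\sigma_i+\frac{\sigma_r-\sigma_0}5
\]
is a martingale. Given the past, each increment lies in an interval of length $2$. If the node is stray, then $|J_r|\ge(4w-2)/5\ge2w/5$ for some $r<\Delta$. By the maximal Azuma--Hoeffding inequality, this has probability at most $2e^{-w^2/(13\Delta)}\le\eps/p$.

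The free simulation is independent of $\xi$. Its labels are distinct except with probability $K^22^{-b}\le\eps$. When they are distinct, the weights $\mu_t$ of the labels of the nodes in $X$ sum to at most $p$. Averaging over $\xi$, the weight on stray nodes is then at most $\eps$. So the probability of addressing $B_t^{\rm stray}$ in the free simulation is at most $2\eps$. Passing to the original simulation adds at most $\eps$, by Lemma~\ref{lem:forest}.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
The map $\lambda$ fails to be injective with probability at most $K^22^{-b}\le\eps$. Together with Lemmas~\ref{lem:labels} and~\ref{lem:stray}, this gives $q_t(B_t)\le7\eps$ at every step of every simulation.

Let $t$ be a step in stage $j$. Let $C_t$ be the set of labels of vertices in bands above $j$, or the set of all strings if two vertices share a label. In the simulation for stage $j$ we have $C_t\subseteq B_t$, because by (P1) only a stray node can map to such a vertex. Apply Lemma~\ref{lem:bbbv} to this simulation and the capped run. It shows that in the capped run
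\[
\sqrt{q_t^{\rm capped}(C_t)}\le(2T+1)\sqrt{7\eps}.
\]
Each stage is compared directly with its own simulation, so these errors do not compound from one stage to the next.

The capped and truncated runs have the same data outside $C_t$. A second application of Lemma~\ref{lem:bbbv} bounds the distance between them by $2T(2T+1)\sqrt{7\eps}<0.002$.

It remains to undo the truncation. The prior mass outside the source is at most $2e^{-s^2}$. When the labels are distinct, truncation therefore moves $\ket{\Pi_0}$ by at most $2e^{-s^2/2}$ in norm, and it moves $U$ by at most $6e^{-s^2/2}$. The error over all prior queries is at most $6pT_0e^{-s^2/2}\le0.01$. The total distance is at most $0.012+\eps<1/50$.

The argument never used the value of $L$ on band $\ell$, so it also applies to raised ladders.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b) and (c)]
The last stage is at most $\ell-2$, so the capped run is independent of the labels in band $\ell$. It outputs one of them with probability at most $K2^{-b}\le\eps$. Lemma~\ref{lem:cap} adds $0.02$ to this probability. Conditioning on the good event that defines the hard distribution adds at most $0.01$. The total is below $1/20$, and the statement about sampling follows from (\ref{eq:mass}).

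For (c), a ladder and its raised version have identical capped runs. Averaged over the hard distribution, their true output distributions are therefore within distance $0.06$. The two ranges of acceptable estimates are disjoint, since $1.25\cdot0.55<0.75$. A correct algorithm would thus need distance at least $1/3$.
\end{proof}

\section{Nondestructive Overlap Estimation with Classical Samples}\label{sec:classical}
We return to general instances and show that the lower bound is attained without any coherence. We take $n\ge2$ to be an integer. Below, $F\le n$ may be any known upper bound on $\ln(1/Z(1))$.

\begin{theorem}[Classical adaptive annealing]\label{thm:classical}
Let $0<\gamma\le1/2$. Given one sample from $\Pi_0$, Algorithm~\ref{alg:classical} outputs a sample within total variation distance $\gamma$ of $\Pi_1$. It uses
\[
O\big(\sqrt{F+1}\;\delta^{-1}\log^{7/2}(n/\gamma)\big)
\]
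steps of the chains $M_\beta$ and evaluations of $L$.
\end{theorem}

We use the standard fact that $t$ steps of $M_\beta$ contract mean-zero functions in $L^2(\Pi_\beta)$ by a factor of $e^{-\delta t}$. Our first lemma is the usual warm start bound. It plays the role that state restoration plays in~\cite{hw}.

\begin{lemma}\label{lem:refresh}
Let $\theta\sim\Pi_\beta$, and let $o$ be the outcome of a randomized experiment on $\theta$ with at most $r$ possible outcomes. Run $M_\beta$ for $t$ steps from $\theta$ to obtain $\theta'$. Then $(o,\theta')$ is within total variation distance $\sqrt r\,e^{-\delta t}$ of $o$ paired with an independent sample from $\Pi_\beta$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:refresh}]
Given an outcome of probability $P_o$, the density of $\theta$ relative to $\Pi_\beta$ is at most $1/P_o$. Its $L^2$ norm is therefore at most $P_o^{-1/2}$. The distance is at most $\sum_oP_o\cdot P_o^{-1/2}e^{-\delta t}\le\sqrt r\,e^{-\delta t}$.
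\end{proof}

The second lemma is the overlap test. Its first part holds however far apart the two temperatures are.

\begin{lemma}\label{lem:test}
Let $0\le\beta\le\beta'\le1$. Put $A=\{L\ge a\}$ and $B=\{L<a+1\}$, and suppose both sets have positive probability. Draw $\theta_0\sim\Pi_\beta$ and run $M_{\beta'}$ for $t$ steps to obtain $\theta_t$. Then
\begin{equation}\label{eq:test}
\big|\Pr[\theta_0\in B,\ \theta_t\in A]-\Pi_\beta(B)\,\Pi_{\beta'}(A)\big|\le2e^{-\delta t}.
\end{equation}
Moreover, conditioned on $\theta_0\in B$, the law of $\theta_t$ is within $2e^{-\delta t}/\big(\Pi_\beta(B)\sqrt{\Pi_{\beta'}(A)}\big)$ of $\Pi_{\beta'}$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:test}]
We have $\Pi_\beta/\Pi_{\beta'}=\rho\,e^{(\beta'-\beta)(L-a)}$ for a constant $\rho>0$. On $A$ this ratio is at least $\rho$, so $\rho\,\Pi_{\beta'}(A)\le1$. On $B$ it is at most $e\rho$. The function $g=\mathbf 1_B\,\Pi_\beta/\Pi_{\beta'}$ therefore satisfies, in $L^2(\Pi_{\beta'})$,
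\[
\|g\|^2=\sum_{\theta\in B}\Pi_\beta(\theta)g(\theta)\le e\rho\le\frac{e}{\Pi_{\beta'}(A)}.
\]
The probability in (\ref{eq:test}) equals $\langle g,M_{\beta'}^t\mathbf 1_A\rangle$. It differs from the product of the two means by at most $e^{-\delta t}\|g\|\,\|\mathbf 1_A\|\le\sqrt e\,e^{-\delta t}$. For the second claim, the conditioned starting distribution has density $g/\Pi_\beta(B)$ relative to $\Pi_{\beta'}$.
\end{proof}

In the algorithm, to \emph{observe} a quantity means to compute it from the current sample $\theta$ and then to refresh $\theta$ with $t$ steps of $M_\beta$. We take $k=\lceil C_1\log(n/\gamma)\rceil$ and $t=\lceil k/\delta\rceil$, for a large absolute constant $C_1$.

\begin{algorithm}[H]
\caption{Classical adaptive annealing with one sample.}\label{alg:classical}
\textbf{Input:} A sample $\theta\sim\Pi_0$ and the parameters $n,F,\delta,\gamma$.\\
\textbf{Output:} An approximate sample from $\Pi_1$.
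\begin{algorithmic}[1]
\STATE Set $\beta=0$.
\WHILE{$\beta<1$, for at most $1+4\sqrt{(F+1)\ln(n+1)}$ iterations,}
\STATE Observe $\lfloor L(\theta)\rfloor$ a total of $k$ times. Let $a$ be a median of the observed values, and define $A$ and $B$ as in Lemma~\ref{lem:test}.
\STATE To \emph{test} a value $\beta'$, observe $k$ times whether both $\theta\in B$ and a separate $t$-step run of $M_{\beta'}$ from $\theta$ ends in $A$. Accept if the frequency is at least $0.06$.
\STATE If the value $1$ is accepted, set $\beta'=1$. Otherwise, treating $\beta$ as accepted, bisect over the multiples of $1/(10n)$ to find an accepted $\beta'$ whose successor is rejected.
\STATE Refresh $\theta$ until it lies in $B$, at most $k$ times. Then apply $t$ steps of $M_{\beta'}$ to $\theta$ and set $\beta=\beta'$.
\ENDWHILE
\STATE Return $\theta$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:classical}]
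An iteration costs $O(kt\log n)$ steps, which gives the stated running time.

For correctness, first consider an ideal version of the algorithm. In it, every refresh returns an independent exact sample from $\Pi_\beta$, and the final move in line 6 returns one from $\Pi_{\beta'}$. There are $O(n)$ iterations. By Hoeffding's inequality and a union bound, the following all hold with probability at least $1-\gamma/2$:
\begin{itemize}
\item every median satisfies $\Pi_\beta(A)\ge0.4$ and $\Pi_\beta(B)\ge0.4$;
\item every test frequency is within $0.02$ of $\Pi_\beta(B)\Pi_{\beta'}(A)$, where we use (\ref{eq:test});
\item line 6 always reaches $B$.
\end{itemize}
In that case an accepted value has $\Pi_{\beta'}(A)\ge0.04$, and a rejected value has $\Pi_{\beta'}(A)\le0.2$.

The distributions at adjacent grid points agree to within a factor of $e^{0.1}$. So unless line 5 chooses $\beta'=1$, it chooses a value with $\Pi_{\beta'}(A)\le0.25$, and the probability of $A$ falls by at least $0.15$. The derivative of $\Pi_u(A)$ with respect to $u$ is $-\mathrm{Cov}_{\Pi_u}(\mathbf 1_A,L)$, which has absolute value at most $\frac12\sqrt{\Var_{\Pi_u}(L)}$. Every iteration that stops short of $1$ therefore satisfies
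\[
\int_\beta^{\beta'}\sqrt{\Var_{\Pi_u}(L)}\,du\ge0.3.
\]

We bound the whole integral by a continuous form of the argument of SVV. The function $f=\ln Z$ has $f'(u)=-\bbE_{\Pi_u}[L]\in[-n,0]$ and $f''(u)=\Var_{\Pi_u}(L)$. Integration by parts gives
\[
\int_0^1\Big(u+\frac1n\Big)f''(u)\,du=f'(1)-f(1)+\frac{f'(1)-f'(0)}n\le F+1.
\]
Since $\int_0^1(u+1/n)^{-1}du=\ln(n+1)$, the Cauchy--Schwarz inequality gives $\int_0^1\sqrt{f''}\le\sqrt{(F+1)\ln(n+1)}$. The ideal algorithm thus reaches $\beta=1$ within the allowed number of iterations, and it returns an exact sample.

Finally, couple the real algorithm to the ideal one. As long as the three conditions above hold, each refresh and each final move in line 6 breaks the coupling with probability $O(\sqrt n\,e^{-\delta t})$, by Lemmas~\ref{lem:refresh} and~\ref{lem:test}. There are $O(nk\log n)$ of these. Their total is at most $\gamma/2$ when $C_1$ is large enough.
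\end{proof}

\section{Discussion and Applications}\label{sec:discuss}

\subsection{Consequences of the Threshold}

\paragraph{Bounds in terms of $F$ and $\delta$.}
Given $F$ and small $\delta$, take $\ell=\lfloor\sqrt{F-1}\rfloor$, and let $W$ be the largest even integer with $700W^2\le1/\delta$. Then $D^*=\Theta(\sqrt{F/\delta})$. Fix $\alpha\in(0,1)$. If $F$ is at least a large enough multiple of $\log(p/\delta)$, then $C\sqrt\Lambda\le\alpha\ell/2$. For $D\le(1-\alpha)D^*$, Theorem~\ref{thm:threshold} then forces
\begin{equation}\label{eq:final}
T=\Omega\Big(\alpha\sqrt{\frac F\delta}+\frac{\alpha\sqrt F}{\delta\,\log(pF/\delta)}\Big).
\end{equation}
This gives part 1 of Theorem~\ref{thm:main} and the claim about parallel queries. An unrestricted algorithm with at most $D^*/2$ steps has coherence time $D^*/2$, so (\ref{eq:final}) also gives the first row of Table~\ref{tab:summary}. The algorithm of Harrow and Wei is therefore optimal up to logarithmic factors, both in its running time and in the coherence time needed to attain it.

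\paragraph{Checkpoints in quantum memory.}
Choosing $m=\ell W+W^2+\lceil\log p\rceil$ makes $m=\Omega(b)$, which completes part 2 of Theorem~\ref{thm:main}. In the other direction, the walk (\ref{eq:ballistic}) stores only $2b+O(\log\ell)$ qubits between queries. With that much memory it runs at full speed even when $D=1$. On these instances a useful checkpoint thus takes $\Theta(b)$ qubits, however many classical bits accompany it.

\paragraph{The scaling of spin systems.}
For rapidly mixing systems of $r$ spins, such as the coloring and Ising examples in~\cite{hw}, both $F$ and $1/\delta$ are of order $r$ up to logarithms. Ladders with $F$ and $1/\delta$ of order $r$ have states of $b=O(r)$ bits. They can be sampled in $O(r)$ coherent steps, and a one percent shortfall in coherence time raises the cost to $\Omega(r^{3/2}/\log r)$.

\paragraph{Random dephasing.}
Suppose that after each step the whole computer is dephased with probability $\chi$. A dephasing event is an interruption whose outcome is ignored. If $\chi$ is at least a large multiple of $\Lambda/D^*$, then with probability $0.99$ every window of $D^*/2$ steps among the first $T_0$ contains such an event. Conditioning on the times of the events shows that (\ref{eq:final}) holds with $\alpha=1/2$. If instead $\chi\le1/D^*$, the walk (\ref{eq:ballistic}) runs undisturbed with constant probability, and it finds a minimizer of $L$ in $O(D^*)$ expected steps.

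\subsection{Conclusion}
Nondestructive estimation entered quantum annealing as a way to avoid preparing the same qsample many times. Our results show that preserving a quantum state is necessary for any worst-case speedup in sampling. Once the coherence time falls a constant factor below $\sqrt{F/\delta}$, a classical algorithm is optimal up to logarithms.

The lower bound is a black-box statement, and it does not exclude faster interrupted algorithms for particular models. The threshold is located to leading order only for ladders. For the class of all instances it is located up to the logarithmic factors in~\cite{hw}. For partition functions we have shown that the improvement in $\delta$ is lost, but we have not determined the full dependence on $F$ and the accuracy. It also remains open whether the threshold persists when states have only polylogarithmic length, or when each qubit suffers independent noise.

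\appendix
\section{Bounding the Spectral Gap of a Ladder}\label{app:gap}
We use the following case of Friedman's theorem.

\begin{theorem}[Friedman~\cite{friedman}, Theorem 1.1 with degree $4$]\label{thm:friedman}
Let $P_1$ and $P_2$ be independent uniformly random $N\times N$ permutation matrices. With probability $1-O(1/N)$, the second largest eigenvalue of $P_1+P_1^{-1}+P_2+P_2^{-1}$ is at most $7/2$.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $f:V\to\mathbb R$. Write $\bar f_h$ for its mean on row $h$, and put $V_h=\sum_{v\in\text{row }h}(f(v)-\bar f_h)^2$. Let $E_h$ be the sum of $(f(v)-f(v'))^2$ over the edges between rows $h-1$ and $h$. The unnormalized weight of a vertex in row $h$ is $a_h=e^{-(\lfloor h/W\rfloor-\beta\ell)^2}$. The corresponding Dirichlet form of $M_\beta$ is $\mathcal E/12$, where
\[
\mathcal E=\sum_h\min\{a_{h-1},a_h\}\,E_h.
\]
Let $h^*$ be a row of largest weight. The unnormalized variance of $f$ is at most
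\begin{equation}\label{eq:var}
\sum_ha_hV_h+N\sum_ha_h(\bar f_h-\bar f_{h^*})^2.
\end{equation}

\emph{Within rows.} Let $\tau_0,\tau_1,\tau_2$ be the matchings from row $h-1$ to row $h$. Then $\tau_0^{-1}\tau_1$ and $\tau_0^{-1}\tau_2$ are independent uniform permutations of row $h-1$. On the event of Theorem~\ref{thm:friedman},
\[
\frac12V_{h-1}\le\sum_{i=1,2}\ \sum_{v\in\text{row }h-1}\big(f(v)-f(\tau_0^{-1}\tau_iv)\big)^2\le4E_h,
\]
where the second inequality passes through $f(\tau_iv)$. The same argument bounds $V_h$ by $8E_h$. These bounds hold for all rows and all $f$ with probability $1-O(\ell W/N)$. Since $W\ge2$, every row has a neighboring row of the same weight. The first sum in (\ref{eq:var}) is therefore at most $16\mathcal E$.

\emph{Between rows.} We use a standard Hardy-type estimate. For $h\ge h^*$ the weights are nonincreasing and satisfy $a_{h+2W}\le e^{-2}a_h$. Hence, for $h,r>h^*$,
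\[
\sum_{h^*<r'\le h}a_{r'}^{-1/2}\le4Wa_h^{-1/2},\qquad \sum_{h'\ge r}a_{h'}^{1/2}\le4Wa_r^{1/2}.
\]
Put $d_r=\bar f_r-\bar f_{r-1}$. By the Cauchy--Schwarz inequality,
\[
\sum_{h>h^*}a_h\Big(\sum_{h^*<r\le h}d_r\Big)^2\le4W\sum_{h>h^*}a_h^{1/2}\sum_{h^*<r\le h}a_r^{1/2}d_r^2\le16W^2\sum_{r>h^*}a_rd_r^2.
\]
Here $a_r=\min\{a_{r-1},a_r\}$, and averaging over one matching gives $Nd_r^2\le E_r$. The rows below $h^*$ are handled symmetrically. The second sum in (\ref{eq:var}) is therefore at most $16W^2\mathcal E$.

The variance is thus at most $20W^2\mathcal E$, and the gap is at least $1/(240W^2)$. Raising the ladder multiplies each unnormalized weight by a factor in $[1/e,1]$. This does not increase the unnormalized variance, and it decreases the Dirichlet form by a factor of at most $e$. Since $240e<700$, the lemma follows.
\end{proof}

\end{document}
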